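# Gaussian dilation for standardized periodograms: an elementary proof of the false alarm and detection rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purpose of this note is to prove, by elementary means, the false alarm and detection formulas of Sulis, Mary and Bigot for a periodogram standardized by simulated noise. Their derivation imports limit theorems for periodograms and then treats a growing number of ordinates as independent. We replace these ingredients by three short estimates. The central one uses the fact that rescaling all the noise upward cannot make a standardized ordinate more likely to cross a threshold. The proof needs only the original assumptions, treats both hypotheses at once, and gives an explicit error that is uniform in the threshold.

## 1. Introduction

A low mass planet leaves a few weak sinusoids in the radial velocity of its star, on top of colored stellar noise. The usual tool for finding them in an evenly sampled series $X$ is Schuster's periodogram

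$$
P_X(\nu):=\frac1N\Big|\sum_{j=1}^N X(j)\,\mathrm e^{-2\pi \mathrm i\nu j}\Big|^2. \tag{1}
$$

Its distribution depends on the power spectral density (PSD) of the noise, which is unknown.

In Astronomy, Sulis, Mary and Bigot [1] proposed dividing (1) by the average periodogram of $L$ simulated noise series. Their main result, Eqs. (8), (9) and (16)–(22) of [1], has two parts. As $N\to\infty$:

- each standardized ordinate follows an $F(2,2L)$ law, which is noncentral when a signal is present;
- the tests on the largest and the $N_c$-th largest of the $N/2-1$ ordinates have the false alarm (FA) and detection rates of independent variables with these laws.

The derivation in [1] rests on textbook results for the central and noncentral limits of the periodogram and for the asymptotic independence of its ordinates [2, 3]. Asymptotic independence of finitely many ordinates does not determine the law of the maximum over all of them. The extended study [4, Sec. V] accordingly takes independence as a postulate and checks the formulas by simulation. We know of no earlier proof of this step.

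In Statistics, tests comparing two periodograms are classical [5]. Limit theorems for the maximum of a single periodogram, which also cover non-Gaussian noise, use a uniform approximation by a white noise periodogram [6, 7], or blocking, moderate deviations and Bonferroni inequalities [8]. They impose a decay rate on the dependence, which [1] does not. They also do not cover ratios, whose largest values come from denominators close to zero.

The proof given here uses no limit theorem for periodograms, no extreme value theory and no Beta function. It handles one frequency at a time, in three steps.

1. A Fourier coefficient is almost unpredictable from the preceding ones. This follows from the classical fact that Fourier vectors are approximate eigenvectors of a Toeplitz matrix [9].
2. Its conditional density therefore lies between multiples of two dilated standard Gaussian densities. Dilation changes the exceedance probability monotonically, by a special case of Anderson's inequality [10].
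3. The exceedances can then be replaced one by one by independent events. This is Lindeberg's device [11], in the conditional spirit of Freedman [12] and Serfling [13].

The contribution is step 2, which gives a *relative* error for arbitrarily rare exceedances, together with a way of summing these errors that loses no factor of $N$. Everything needed from the works just cited is proved below.

Sec. 2 sets the model. Steps 1 and 2 are in Sec. 3 and step 3 is in Sec. 4. The FA and detection rates are read off in Secs. 5 and 6, and Sec. 7 evaluates the bound on an example.

## 2. Model and assumptions

We use the model of [1], with unit sampling step. The observation is $X_0=x+\epsilon_0$, where, for $j=1,\dots,N$,

$$
\mathcal H_0:\ x(j)=0,\qquad\quad
\mathcal H_1:\ x(j)=\sum_{n=1}^{N_s}\alpha_n\sin(2\pi f_nj+\phi_n). \tag{2}
$$

The training series are $X_\ell=\epsilon_\ell$ for $\ell=1,\dots,L$. The $M:=L+1$ noise series are independent copies of a real, centered, stationary Gaussian series $\epsilon$. Its autocovariance $r$ and its PSD $S(\nu)=\sum_{h\in\mathbb Z}r(h)\mathrm e^{-2\pi\mathrm i\nu h}$ satisfy

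$$
\sum_h|r(h)|<\infty,\qquad s:=\inf_\nu S(\nu)>0 .
$$

The length $N\ge4$ is even. We write $\eta:=N/2-1$ and $\Omega:=\{1,\dots,\eta\}$, and for $k\in\Omega$ we set $\nu_k:=k/N$ and $S_k:=S(\nu_k)$. Errors will be measured by

$$
\delta_N:=\frac1s\sum_{h\in\mathbb Z}|r(h)|\sqrt{\frac{2\min(|h|,N)}{N}}, \tag{3}
$$

which tends to $0$ by dominated convergence.

The exact noncentrality parameters are $\lambda_k^*:=2P_x(\nu_k)/S_k$. Since [1] uses an approximation to them, we allow any numbers $\lambda_k\ge0$ and $\delta>0$ such that

$$
\delta_N\le\delta,\qquad \max_{k\in\Omega}\big|\sqrt{\lambda_k}-\sqrt{\lambda_k^*}\big|\le\delta,\qquad \kappa:=7M\delta\le1. \tag{4}
$$

We put $a:=1+2\delta$. As $\delta\le1/14$, we have $a^2\le2$ and $1-\delta-\delta^2\ge1/a$. The Euclidean and Frobenius norms are both written $|\cdot|$.

## 3. Periodograms' statistics: one frequency at a time

### 3.1. Classical periodogram

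Let $U_k$ be the $N\times2$ matrix whose columns are the real and imaginary parts of $e_k(j):=\sqrt{2/N}\,\mathrm e^{2\pi\mathrm i\nu_kj}$. The columns of $U_1,\dots,U_\eta$ are orthonormal, and $P_X(\nu_k)=\frac12|U_k^\top X|^2$. The noise covariance $R=(r(j-j'))_{j,j'\le N}$ satisfies $R\succeq sI$, because

$$
z^\top Rz=\int_0^1\Big|\sum_jz_j\mathrm e^{2\pi\mathrm i\nu j}\Big|^2S(\nu)\,\mathrm d\nu\ \ge\ s|z|^2 .
$$

We have $S_ke_k(j)=\sum_hr(h)e_k(j-h)$, and $(Re_k)(j)$ is the same sum restricted to $1\le j-h\le N$. The lag $h$ is thus missing from $\min(|h|,N)$ coordinates, each time with modulus $|r(h)|\sqrt{2/N}$. The triangle inequality gives

$$
RU_k=S_kU_k+W_k,\qquad |W_k|\le s\delta_N\le s\delta. \tag{5}
$$

Consider the normalized coefficient $\xi_k:=U_k^\top\epsilon/\sqrt{S_k}$. By (5), its covariance $I+U_k^\top W_k/S_k$ has eigenvalues in $[1-\delta,1+\delta]$.

Let $\hat\xi_k:=\mathbb E[\xi_k\mid\xi_1,\dots,\xi_{k-1}]$, with $\hat\xi_1=0$, and let $Q:=(U_1,\dots,U_{k-1})$. Since $Q^\top U_k=0$, the cross-covariance of $Q^\top\epsilon$ and $\xi_k$ is $C=Q^\top W_k/\sqrt{S_k}$. Gaussian regression and $Q^\top RQ\succeq sI$ yield

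$$
\mathbb E|\hat\xi_k|^2=\operatorname{tr}\big(C^\top(Q^\top RQ)^{-1}C\big)\le\frac{|W_k|^2}{sS_k}\le\delta^2. \tag{6}
$$

The conditional covariance $\operatorname{Cov}\xi_k-\operatorname{Cov}\hat\xi_k$ therefore has eigenvalues in $[1-\delta-\delta^2,1+\delta]\subset[1/a,a]$.

### 3.2. Averaged periodogram

The training set enters through $\overline P:=\frac1L\sum_{\ell=1}^LP_{X_\ell}$. To treat it together with the observation, choose $\mu_k\in\mathbb R^2$ of length $\sqrt{\lambda_k}$ in the direction of $U_k^\top x$ (in any direction if this vector is zero), and set

$$
Y_k:=\frac1{\sqrt{S_k}}\big(U_k^\top X_0,\dots,U_k^\top X_L\big)-(\mu_k,0,\dots,0)\ \in\ \mathbb R^2\times\mathbb R^{2L}.
$$

If $Y_k=(u,v)$, then

$$
P_{X_0}(\nu_k)=\frac{S_k}2|u+\mu_k|^2,\qquad \overline P(\nu_k)=\frac{S_k}{2L}|v|^2. \tag{7}
$$

The $M$ series are independent, so Sec. 3.1 applies to each block of $Y_k$. Both the law of $Y_k$ and its conditional law given $Y_1,\dots,Y_{k-1}$ are thus Gaussian, with covariance eigenvalues in $[1/a,a]$. Moreover $|\mathbb EY_k|\le\delta$ by (4). By (6), the conditional mean $m_k$ then satisfies

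$$
|\mathbb EY_k|^2\le\mathbb E|m_k|^2\le\delta^2+M\delta^2\le2M\delta^2. \tag{8}
$$

### 3.3. Standardized periodogram

Let $\widetilde P:=P_{X_0}/\overline P$ and fix thresholds $\gamma_k\ge0$. By (7), the event $\widetilde P(\nu_k)>\gamma_k$ is almost surely the event $Y_k\in A_k$, where

$$
A_k:=\{(u,v):\ |u+\mu_k|^2>\gamma_k|v|^2/L\}.
$$

Let $Z$ be standard Gaussian in $\mathbb R^{2M}$, and let $\Phi_\lambda$ be the distribution function of the noncentral law $F_\lambda(2,2L)$. By the definition of that law,

$$
p_k:=\Pr(Z\in A_k)=1-\Phi_{\lambda_k}(\gamma_k).
$$

We compare $p_k$ with $q_k:=\Pr(Y_k\in A_k\mid Y_1,\dots,Y_{k-1})$. The starting point is that

$$
\sigma\mapsto\Pr(\sigma Z\in A_k)\ \text{ is nonincreasing on }(0,\infty). \tag{9}
$$

Indeed, multiplying $Z$ by $\sigma$ amounts to replacing $\mu_k$ by $\mu_k/\sigma$. Rotate this vector to $(t,0)$ with $t\ge0$, and fix all coordinates of $Z$ except $Z_1$. The event is then either certain or of the form $|Z_1+t|>b$, with $b\ge0$ not depending on $t$. In the latter case its probability has $t$-derivative $(\mathrm e^{-(b-t)^2/2}-\mathrm e^{-(b+t)^2/2})/\sqrt{2\pi}\ge0$. This proves (9).

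Now let $g$ be the density of any law $\mathcal N(m,V)$ on $\mathbb R^{2M}$ such that $V$ has eigenvalues in $[1/a,a]$, and put $w:=|m|^2/(2\delta)$. For every $z$, the inequality $2|z^\top m|\le2\delta|z|^2+w$ gives $|z\pm m|^2\le a(|z|^2+w)$. Taking $z=y-m$ and $z=y$, and using $a^2\le 2$, we get

$$
\frac{|y|^2}{a^2}-2w\ \le\ (y-m)^\top V^{-1}(y-m)\ \le\ a^2|y|^2+2w .
$$

Also $a^{-M}\le(\det V)^{-1/2}\le a^M$. Writing $g_\sigma(y)=(2\pi\sigma^2)^{-M}\mathrm e^{-|y|^2/(2\sigma^2)}$ for the density of $\sigma Z$, we obtain

$$
a^{-3M}\mathrm e^{-w}g_{1/a}\ \le\ g\ \le\ a^{3M}\mathrm e^{w}g_a .
$$

By (9), $\int_{A_k}g_a\le p_k\le\int_{A_k}g_{1/a}$. Both dilations can therefore be dropped after integration over $A_k$. Since $a\le\mathrm e^{2\delta}$, this gives

$$
\mathrm e^{-\Delta(m)}p_k\le\int_{A_k}g\le\mathrm e^{\Delta(m)}p_k,\qquad\Delta(m):=6M\delta+\frac{|m|^2}{2\delta}. \tag{10}
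$$

By (8), $\Delta(\mathbb EY_k)\le\mathbb E\Delta(m_k)\le\kappa\le1$. The upper bound in (10), applied to the law of $Y_k$, gives $\mathbb Eq_k\le\mathrm e^\kappa p_k\le(1+2\kappa)p_k$. The lower bound, applied to the conditional law, gives $(p_k-q_k)_+\le\Delta(m_k)p_k$. Hence

$$
\mathbb E|q_k-p_k|=\mathbb E(q_k-p_k)+2\,\mathbb E(p_k-q_k)_+\ \le\ 4\kappa\,p_k. \tag{11}
$$

## 4. Tests and exceedance counts

### 4.1. Tests on the standardized ordinates

For $1\le N_c\le\eta$, let $\widetilde T_{N_c}$ be the $N_c$-th largest of the $\widetilde P(\nu_k)$, $k\in\Omega$, and let $\widetilde T:=\widetilde T_1$. The two tests whose rates are given in [1] reject $\mathcal H_0$ when $\widetilde T>\gamma$ and when $\widetilde T_{N_c}>\gamma$, respectively. Set

$$
B_k:=\mathbf 1\{\widetilde P(\nu_k)>\gamma_k\},\qquad K:=\sum_{k\in\Omega}B_k .
$$

When all $\gamma_k$ equal $\gamma$, the event $\widetilde T_{N_c}>\gamma$ is the event $K\ge N_c$.

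### 4.2. Replacement by independent exceedances

Let $B'_k$, $k\in\Omega$, be Bernoulli variables with means $p_k$, independent of each other and of the data, and let $K':=\sum_kB'_k$. We pass from $K'$ to $K$ by changing one term at a time. With

$$
G_k:=\sum_{j>k}B'_j,\qquad H_k:=\sum_{j<k}B_j+G_k,
$$

telescoping gives

$$
\mathbf 1\{K\ge N_c\}-\mathbf 1\{K'\ge N_c\}=\sum_{k\in\Omega}(B_k-B'_k)\,\mathbf 1\{H_k=N_c-1\}.
$$

Given $Y_1,\dots,Y_{k-1}$ and $G_k$, the variable $H_k$ is fixed and $B_k-B'_k$ has mean $q_k-p_k$. Furthermore, $H_k=N_c-1$ forces $G_k<N_c$, and $G_k$ is independent of $q_k$ and of $B'_k$. By (11),

$$
\begin{aligned}
|\Pr(K\ge N_c)-\Pr(K'\ge N_c)|
&\le\sum_k\mathbb E|q_k-p_k|\,\Pr(G_k<N_c)\\
&\le4\kappa\ \mathbb E\sum_kB'_k\mathbf 1\{G_k<N_c\}.
\end{aligned}
$$

The last sum counts the final $N_c$ successes among the $B'_k$, or all of them if there are fewer. It therefore equals $\min(K',N_c)$. Together with (11), this proves the result.

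**Theorem.** *Assume the model of Sec. 2 and condition (4). Under either hypothesis, for all thresholds $\gamma_k\ge0$, all $k\in\Omega$ and all $1\le N_c\le\eta$,*

$$
\big|\Pr(\widetilde P(\nu_k)>\gamma_k)-p_k\big|\le28(L+1)\,\delta\,p_k, \tag{12}
$$

$$
\big|\Pr(K\ge N_c)-\Pr(K'\ge N_c)\big|\le28(L+1)\,\delta\ \mathbb E\min(K',N_c), \tag{13}
$$

*where $p_k=1-\Phi_{\lambda_k}(\gamma_k)$ and $K'$ is a sum of independent Bernoulli variables with means $p_k$.*

Three remarks follow. First, with $\lambda_k=\lambda_k^*$ one may take $\delta=\delta_N$ for large $N$ (or let $\delta\downarrow0$ if $\delta_N=0$). For fixed $L$ and $N_c$, which is the regime of [1], both errors then tend to zero uniformly in the thresholds and in the signal. This remains true when $L$ and $N_c$ grow, provided that $LN_c\delta_N\to0$.

Second, $\mathbb E\min(K',1)=\Pr(K'\ge1)$, so the error for $\widetilde T$ is relative.

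Third, (11) holds trivially if $A_k$ is replaced by the empty set, so the counts may be restricted to any $J\subset\Omega$. Taking $N_c=|J|$ shows that any fixed number of standardized ordinates are asymptotically independent.

## 5. False alarm rate under $\mathcal H_0$

From now on $\gamma_k=\gamma$ for all $k$, and $\vartheta$ denotes a number, possibly different in each formula, with $|\vartheta|\le28(L+1)\delta$.

Under $\mathcal H_0$ we take $\lambda_k=0$. For $Z=(u,v)$, the variable $|u|^2/2$ is a unit exponential, and $|v|^2/2$ is an independent sum of $L$ independent unit exponentials. Conditioning on $v$, as is customary for cell-averaging radar detectors [14], gives

$$
p_k=p:=\mathbb E\,\mathrm e^{-\gamma|v|^2/(2L)}=\Big(\frac L{\gamma+L}\Big)^L .
$$

Thus $K'$ is binomial with parameters $(\eta,p)$, and (13) becomes

$$
\mathrm{P_{FA}}(\widetilde T,\gamma)=(1+\vartheta)\big[1-(1-p)^\eta\big], \tag{14}
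$$

$$
\mathrm{P_{FA}}(\widetilde T_{N_c},\gamma)=1-\sum_{j=0}^{N_c-1}\binom\eta jp^j(1-p)^{\eta-j}+N_c\vartheta. \tag{15}
$$

These are Eqs. (17) and (18) of [1]. The noise PSD enters only through the error term.

## 6. Detection rate under $\mathcal H_1$

Under $\mathcal H_1$, writing out the law of $K'$ in (13) gives

$$
\mathrm{P_{DET}}(\widetilde T,\gamma)=(1+\vartheta)\Big[1-\prod_{k\in\Omega}\Phi_{\lambda_k}(\gamma)\Big], \tag{16}
$$

$$
\mathrm{P_{DET}}(\widetilde T_{N_c},\gamma)=1-\sum_{\substack{J\subset\Omega\\|J|<N_c}}\ \prod_{k\in J}\big(1-\Phi_{\lambda_k}(\gamma)\big)\prod_{k\in\Omega\setminus J}\Phi_{\lambda_k}(\gamma)+N_c\vartheta. \tag{17}
$$

For a nominal level $\beta\in(0,1)$, the bracket in (14) equals $\beta$ at

$$
\gamma(\beta)=L\Big[\big(1-(1-\beta)^{1/\eta}\big)^{-1/L}-1\Big].
$$

At this threshold the true FA rate of $\widetilde T$ is $(1+\vartheta)\beta$ and its detection rate is (16). Both coordinates of the theoretical ROC curve are therefore correct up to a relative error of $28(L+1)\delta$, uniformly in $\beta$. This gives Eqs. (19)–(22) of [1].

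It remains to check that the noncentrality parameters used there satisfy (4). Put $D(t):=\sin(N\pi t)/(N\sin\pi t)$, extended by continuity, and

$$
z_n^\pm:=\alpha_n\,\mathrm e^{\pm\mathrm i(\pi(N+1)f_n+\phi_n)}D(f_n\mp\nu_k).
$$

Summing the geometric series in $P_x(\nu_k)$ gives the first expression below. The second is Eq. (5) of [1]:

$$
\lambda_k^*=\frac N{2S_k}\Big|\sum_n(z_n^+-z_n^-)\Big|^2,\qquad
\lambda_k=\frac N{2S_k}\sum_n|z_n^++z_n^-|^2. \tag{18}
$$

They differ only in their cross terms. (Cross terms between different sinusoids are included in [4].)

Fix a signal, written so that its frequencies are distinct after aliasing into $[0,1/2]$. Components at $0$ or $1/2$ contribute to neither expression and may be discarded. The points $\pm f_n$ are then at mutual distance at least some $d>0$ modulo $1$.

All these points except one nearest to $\nu_k$ are at distance at least $d/2$ from $\nu_k$, so their terms satisfy $|z_n^\pm|\le|\alpha_n|/(Nd)$. If these small terms are deleted, the two expressions in (18) coincide. The triangle inequality, in $\mathbb C$ for the first and in $\mathbb C^{N_s}$ for the second, gives

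$$
\big|\sqrt{\lambda_k}-\sqrt{\lambda_k^*}\big|\le\sqrt{\frac N{2s}}\cdot\frac{4\sum_n|\alpha_n|}{Nd}=:\rho_N=O(N^{-1/2}).
$$

So (4) holds for large $N$ with $\delta=\max(\delta_N,\rho_N)\to0$. The noncentral $F$ law and the detection formulas thus hold with the parameters printed in [1]. With $\lambda_k^*$, no separation of the frequencies is needed and the signal may vary with $N$.

## 7. Numerical example

By (3), $\delta_N=O(N^{-1/2})$ whenever $\sum_h|h|^{1/2}|r(h)|<\infty$. This includes stationary autoregressive noise.

For an explicit value, take $r(0)=1$, $r(\pm1)=1/4$ and $r(h)=0$ otherwise. Then $s=1/2$ and $\delta_N=\sqrt{2/N}$. One hundred days at five samples per minute give $N=720\,000$ and $\delta_N=1/600$. With $L=5$, the true FA rate of $\widetilde T$ lies between $0.72\,\beta$ and $1.28\,\beta$, however small the nominal level $\beta$ is.

The constants are conservative. For this noise at $N=1024$, a length at which [1] reports good agreement with simulations, condition (4) fails and the theorem gives no bound.

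## 8. Conclusion

The limit laws and the FA and detection rates of [1] follow from the regression bound (6), the dilation bound (10) and a telescoping sum. The argument is the same for both hypotheses and both tests. It assumes only Gaussian noise with a summable autocovariance and a PSD bounded away from zero, and it removes the need to postulate independence of the ordinates.
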